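\documentclass{imsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\VC}{V_{\C}}
\newcommand{\dR}{\delta_{\R}}
\newcommand{\dC}{\delta_{\C}}
\newcommand{\dd}{\,\mathrm{d}}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{On unbiased testing of mean proportionality and other algebraic
  hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Unbiased testing of algebraic hypotheses}

\begin{abstract}
  The $\chi^2$-test of proportionality of two normal means is valid but
  severely biased near the singular point of the null hypothesis. We
  show that every hypothesis defined by polynomial equations in a normal
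  mean, with known covariance, has a nonrandomized test that rejects
  with probability exactly $\alpha$ under the null and more than
  $\alpha$ under every alternative. The test asymptotically attains the
  local power of the likelihood ratio test at all nonsingular points.
  Its type II error decays like a Gaussian function of the distance to
  the \emph{complex} solutions of the equations, and no unbiased test
  can do better, up to constants. For proportionality of independent
  vectors the complex and real distances agree, whatever the two
  covariance matrices. For correlated vectors, every unbiased test can
  be powerless against alternatives that are easy to detect.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $X \sim \N(\mu_1,I_p)$ and $Y \sim \N(\mu_2,I_p)$ be independent, and
consider the hypothesis that the matrix $(\mu_1\ \mu_2)$ has rank at most
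one. This hypothesis of mean proportionality is tested in genetic
colocalization \citep{plagnol,wallace} and in instrumental variables
regression. \citet{kz} prove that the likelihood ratio test with the
$\chi^2_{p-1}$ critical value is valid for all $p$ and all proportional
means; see also \citet{schott} and \citet{gkmc}. Their simulations also
show how conservative it is. With $p=10$ and zero means, the nominal
$5\%$ test rejects $0.1\%$ of the time, and by continuity it does little
better at nearby alternatives. The conditional critical values of
\citet{gkm} and \citet{hw} narrow this gap without closing it. We ask
whether a test can be exact on the entire null hypothesis and reject
more often at every alternative, and what this costs in power.

The trouble comes from the singularity of the null set, so it is not
special to proportionality \citep{drton}. We therefore take
$Z \sim \N(\theta,I_d)$ and test $H_0: \theta \in V$, where
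$\emptyset \neq V \subsetneq \R^d$ is the set of real solutions of any
system of polynomial equations. A known nonsingular covariance matrix
can be removed by a linear transformation, after which distances are
Mahalanobis distances. This formulation covers tests of matrix rank with
arbitrary covariance, which include the Gaussian form of subvector
inference with weak instruments. It also covers the hypothesis
$\theta_1\theta_2=0$ of no mediation and tests of the value of any
rational function of $\theta$. Fix $0<\alpha<1$. A test
$\phi:\R^d\to[0,1]$ with power function $\pi(\theta)=\E_\theta\phi(Z)$ is
\emph{similar} if $\pi=\alpha$ on $V$, and \emph{strictly unbiased} if in
addition $\pi>\alpha$ off $V$. Because $V$ has empty interior, every
unbiased test is similar.

\citet{wijsman} constructed similar tests under polynomial constraints by
applying a differential operator to a bump function, and \citet{linnik}
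developed a complex analytic theory of such tests. Wijsman's device
readily gives a randomized, strictly unbiased test whose power barely
exceeds $\alpha$. \citet{mccormack} gives an algebraic criterion for the
existence of unbiased tests in multinomial models. The real difficulty
is power. For moment inequalities, nontrivial unbiased tests do not exist
\citep{lehmann}, and tests that are similar on the boundary have poor
power \citep{andrews}. For mediation, in contrast, powerful similar tests
have been built by hand when $1/\alpha$ is an integer \citep{vgvg,mc}. We
know of no general result that says which behaviour to expect.

The answer depends on the complex solutions. Let $\VC\subset\C^d$ be the
set of common zeros of all polynomials that vanish on $V$, and put
\[
  \dR(\theta)=\min_{y\in V}|\theta-y|, \qquad
  \dC(\theta)=\min_{\zeta\in\VC}|\theta-\zeta| \le \dR(\theta),
\]
where $|\cdot|$ is the Euclidean or Hermitian norm. Let $D$ be an integer
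that bounds both the sum of the degrees of the irreducible components of
$\VC$ and the degrees of some real generators of the ideal of $V$. The
same $D$ works after any invertible affine transformation, so it does not
depend on the covariance matrix or the sample size.

To describe efficiency, call $y\in V$ \emph{$\epsilon$-flat of
codimension $q$} if $V$ is a manifold of dimension $d-q$ near $y$ and
\begin{equation}
  \label{eq:flat}
  \sup_{|x|\le1}|f(y+x)-Ax|\le\epsilon
\end{equation}
for some $q\times d$ matrix $A$ with orthonormal rows and some polynomial
map $f:\R^d\to\R^q$ of degree at most $D$ that vanishes on $V$. Write
$\chi^2_q(t^2)$ for a noncentral $\chi^2$ variable, $c_q$ for the
$(1-\alpha)$ quantile of $\chi^2_q$, and
$\Pi_q(t)=\Prob\{\chi^2_q(t^2)>c_q\}$. This is the power of the
likelihood ratio test at distance $t$ from a linear hypothesis of
codimension $q$.

\begin{theorem}
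  \label{thm:main}
  \textup{(a)} Every similar test satisfies, for all $\theta\in\R^d$,
  \[
    |\pi(\theta)-\alpha|\le\tfrac12\bigl(e^{\dC(\theta)^2}-1\bigr)^{1/2},
    \qquad
    1-\pi(\theta)\ge(1-\alpha)^2e^{-\dC(\theta)^2}.
  \]
  \textup{(b)} There is a nonrandomized test with the following
  properties.
  \begin{enumerate}
  \item[\textup{(i)}] It is strictly unbiased.
  \item[\textup{(ii)}] $1-\pi(\theta)\le Ce^{-c\,\dC(\theta)^2}$ for all
    $\theta\in\R^d$.
  \item[\textup{(iii)}] For all $t,\eta>0$ there is $\epsilon>0$ such
    that $\pi(\theta)\ge\Pi_q(\dR(\theta))-\eta$ whenever $\theta$ is
    within distance $t$ of an $\epsilon$-flat point of codimension $q$.
  \end{enumerate}
  The constants $C,c>0$ depend only on $(d,D,\alpha)$, and $\epsilon$
  depends only on $(d,D,\alpha,t,\eta)$.
\end{theorem}

For the mean of $n$ observations, apply the theorem to $\sqrt n\,V$. The
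resulting tests are exactly unbiased for every $n$. They are consistent
against $\theta_n$ whenever $\sqrt n\,\dC(\theta_n)\to\infty$, and no
unbiased tests are consistent against any other sequence. If $\theta_0$
is a nonsingular point of $V$, then $\sqrt n\,\theta_0$ is
$O(n^{-1/2})$-flat for $\sqrt n\,V$: take $f$ to be a linear combination
of the generators with orthonormal gradients at $\theta_0$, and rescale.
So (iii) says that no local power is lost relative to the likelihood
ratio test.

The theorem concerns what can be attained. Its constants are not
optimized, and we do not claim that the test beats the $\chi^2$-test at
every alternative. The rejection regions are also very irregular, a
feature criticized in other problems by \citet{pw}. In the rest of the
article we prove the theorem and then return to mean proportionality.

\section{Exact power function of a similar test}
\label{sec:power}

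Write $x\cdot y=\sum_j x_jy_j$, also for complex vectors, and let $\gamma$
be the standard normal density. The power function of any test extends
to the entire function
\[
  \pi(\zeta)=\int\phi(z)\,e^{\zeta\cdot z-\zeta\cdot\zeta/2}\,\gamma(z)\dd z,
  \qquad \zeta\in\C^d .
\]
If $\phi$ is similar, then $\pi=\alpha$ on all of $\VC$. To see this, let
$W$ be an irreducible component of $\VC$. The set $V\cap W$ is Zariski
dense in $W$, so its real dimension equals the complex dimension of $W$
\citep[Section 2.8]{bcr}. It therefore contains a nonempty open subset of
the manifold of real regular points of $W$, which is totally real of
maximal dimension. The regular points of $W$ form a connected dense set,
so $\pi=\alpha$ on $W$ by the identity theorem.

The same argument applies to any semialgebraic null set with empty
interior, and shows that such a set cannot have a strictly unbiased test
unless it is algebraic. For example, there is no strictly unbiased test
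of proportionality with a nonnegative coefficient.

Part (a) now follows. Let $\zeta\in\VC$ be nearest to $\theta$ and put
\[
  \Lambda=\exp\{(\zeta-\theta)\cdot(Z-\theta)
  -(\zeta-\theta)\cdot(\zeta-\theta)/2\}.
\]
Then $\E_\theta\Lambda=1$, $\E_\theta|\Lambda|^2=e^{\dC(\theta)^2}$ and
$\E_\theta(\phi\Lambda)=\pi(\zeta)=\alpha$. The two bounds are the
Cauchy--Schwarz inequality applied to
\[
  \pi(\theta)-\alpha=\E_\theta\{(\phi-\tfrac12)(1-\Lambda)\},
  \qquad 1-\alpha=\E_\theta\{(1-\phi)\Lambda\}.
\]

For part (b) we need two ways of putting a polynomial factor $P$ into a
power function. The first is that of \citet{wijsman}. For smooth $h$ with
compact support, let $T_Ph=\gamma^{-1}P(-\partial)(\gamma h)$. Integration
by parts gives
\begin{equation}
  \label{eq:wijsman}
  \E_\theta\,T_Ph(Z)=P(\theta)\,\E_\theta\,h(Z).
\end{equation}
The second is the addition of imaginary noise \citep{stefanski}. If
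$U\sim\N(\theta,2I_d)$ and $\xi'\sim\N(0,I_d)$ are independent, then
\begin{equation}
  \label{eq:imaginary}
  \E\,P(U+i\sqrt2\,\xi')=P(\theta),
\end{equation}
because $U-\theta+i\sqrt2\,\xi'$ has a circularly symmetric distribution.

We also need polynomials that separate a point from $V$ on the scale
$\dC$. Below, $C_0,C_1,\dotsc$ depend only on $(d,D,\alpha)$, and $G$
denotes the sum of the squares of the generators of the ideal of $V$.
Polynomials obtained by projection are used in a similar way by
\citet{jks}.

\begin{lemma}
  \label{lem:separate}
  For every $y\in\R^d\setminus V$ there is a real polynomial $P_y$ of
  degree at most $2dD$ that is zero on $V$, positive on
  $\R^d\setminus V$, and satisfies
  \[
    P_y(y)=1,\qquad |P_y(y+\zeta)|\le C_0
    \quad\text{for all }\zeta\in\C^d\text{ with }|\zeta|\le\dC(y).
  \]
  It can be chosen measurably in $y$.
\end{lemma}

\begin{proof}
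  We may assume that $y=0$ and $\dC(y)=1$. Let $W$ be an irreducible
  component of $\VC$, of dimension $k<d$ and degree $m$. Every point
  $x=(x_0,x')$ of its projective closure $\overline W$ satisfies
  $|x_0|\le|x'|$. The Chow form $\Phi(u_0,\dots,u_k)$ of $\overline W$ is
  a nonzero polynomial, homogeneous of degree $m$ in each
  $u_j\in\C^{1+d}$, that vanishes exactly when the hyperplanes
  $u_j\cdot x=0$ have a common point on $\overline W$
  \citep[Chapter 3]{gkz}. Consequently, when all arguments but one are
  fixed, $\Phi$ is either identically zero or a multiple of
  $u\mapsto\prod_{l=1}^m u\cdot x_l$ with $x_l\in\overline W$. By
  compactness there is $c_1=c_1(d,m)>0$ such that
  \[
    \max_{|\ell|\le1}\prod_l|(0,\ell)\cdot x_l|
    \ge c_1\prod_l|x_l'|
    \ge c_12^{-m/2}\max_{|u|\le1}\prod_l|u\cdot x_l| .
  \]
  Let $\|\Phi\|$ be the maximum of $|\Phi|$ over the product of unit
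  balls. Start at a maximizer and replace the arguments one at a time.
  This gives $\ell_0,\dots,\ell_k$ of norm at most one with
  \[
    |\Phi\{(0,\ell_0),\dots,(0,\ell_k)\}|\ge(c_12^{-m/2})^{k+1}\|\Phi\|.
  \]
  The polynomial
  $F_W(\zeta)=\Phi\{(-\ell_0\cdot\zeta,\ell_0),\dots,(-\ell_k\cdot\zeta,\ell_k)\}$
  vanishes on $W$, has degree at most $dm$, and is bounded by
  $2^{dm/2}\|\Phi\|$ on the unit ball. Hence $F=\prod_WF_W/F_W(0)$ is
  bounded on the unit ball by a constant depending only on $(d,D)$. Now
  take
  \[
    P_0(\zeta)=\frac{F(\zeta)\overline{F(\bar\zeta)}+sG(\zeta)}{1+sG(0)},
  \]
  with $s>0$ so small that $s|G|\le1$ on the unit ball. The requirements
  on the pair $(y,P_y)$ are semialgebraic, so a semialgebraic choice of
  $P_y$ exists.
\end{proof}

\section{Proof of unbiasedness and consistency}
\label{sec:consistency}

We first construct randomized tests that satisfy (i) and (ii). The idea
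is to split $Z$ into two independent copies by adding and subtracting
noise \citep{leiner}. The first copy $y$ selects a nonnegative polynomial
that vanishes on $V$ and is extremely close to one near $y$. The second
copy estimates this polynomial without bias. The main task is to keep the
result between zero and one.

Write $t=|\zeta|/\dC(y)$. By Lemma~\ref{lem:separate} and Cauchy's
estimates along complex lines, there is $C_1\ge1$ such that
\[
  |1-P_y(y+\zeta)|\le C_0\sum_{j=1}^{2dD}t^j\le\exp(-1+C_1t^2)
  \qquad\text{for all }\zeta\in\C^d.
\]
Put $\kappa=1/(16C_1)$ and $b=\kappa/4$. When $\kappa\,\dC(y)^2\ge1$, let
$N(y)$ be the largest odd integer not exceeding $\kappa\,\dC(y)^2$, and
define
\[
  R_y=1-(1-P_y)^{N(y)}.
\]
Because $N(y)$ is odd, $R_y$ is zero on $V$ and positive on
$\R^d\setminus V$. Moreover,
\begin{equation}
  \label{eq:R-bound}
  |1-R_y(y+\zeta)|\le\exp\{2-\kappa\,\dC(y)^2+|\zeta|^2/16\}.
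\end{equation}

For $L\ge\kappa^{-1/2}$, let
\[
  a_L(t)=(1-\alpha)\min\{1,e^{b(L^2-t^2)/2}\},\qquad
  w_L(y)=1-\alpha-a_L(\dC(y)).
\]
The weight $w_L(y)$ is positive exactly when $\dC(y)>L$. With independent
$\xi,\xi'\sim\N(0,I_d)$, define
\begin{equation}
  \label{eq:phi-L}
  \phi_L(z)=\alpha+\E\bigl\{w_L(z+\xi)\,R_{z+\xi}(z-\xi+i\sqrt2\,\xi')\bigr\},
\end{equation}
where the integrand is zero if the weight is zero. This is real, by the
symmetry of $\xi'$. Writing the expectation as an integral over $y=z+\xi$
and using \eqref{eq:R-bound} shows that it is finite and continuous in
$z$.

Decompose
\[
  1-\phi_L=g_L+\mathcal E_L,\qquad g_L(z)=\E\,a_L(\dC(z+\xi)),
\]
so that $\mathcal E_L$ is the expectation in \eqref{eq:phi-L} with $1-R$
in place of $R$. To bound it, apply \eqref{eq:R-bound} with $y=z+\xi$ and
$\zeta=-2\xi+i\sqrt2\,\xi'$. Then
$|\zeta|^2/16=|\xi|^2/4+|\xi'|^2/8$. Since $\dC$ is $1$-Lipschitz,
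$b\,\dC(z)^2\le\kappa\,\dC(y)^2/2+|\xi|^2/8$. On the event $\dC(y)>L$ we
thus have
\[
  \kappa\,\dC(y)^2\ge\kappa L^2/2+b\,\dC(z)^2-|\xi|^2/8 .
\]
Because $\E\exp(3|\xi|^2/8+|\xi'|^2/8)\le3^d$, it follows that
\begin{equation}
  \label{eq:error}
  |\mathcal E_L(z)|\le\eta_L\,e^{-b\,\dC(z)^2},\qquad
  \eta_L=3^d\,e^{2-\kappa L^2/2}.
\end{equation}
On the other hand, $a_L(t)\ge(1-\alpha)e^{-bt^2/2}$ gives
\begin{equation}
  \label{eq:margin}
  g_L(z)\ge(1-\alpha)\,e^{-b\,\dC(z)^2}\,\E\,e^{-b|\xi|^2}
  \ge(1-\alpha)2^{-d}\,e^{-b\,\dC(z)^2}.
\end{equation}
Fix $L_0\ge\kappa^{-1/2}$ with
$2\eta_{L_0}<\min\{\alpha,(1-\alpha)2^{-d}\}$. For $L\ge L_0$ we have
$|\mathcal E_L|<\min\{\alpha,g_L\}$ and $g_L\le1-\alpha$. Therefore
$0<\phi_L<1$, and also $1-\phi_L\le2g_L$.

It remains to compute the power $\pi_L$. The variables $U=Z+\xi$ and
$Z-\xi$ are independent $\N(\theta,2I_d)$. By \eqref{eq:imaginary} and
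Fubini's theorem, which \eqref{eq:R-bound} justifies,
\[
  \pi_L(\theta)=\alpha+\E\{w_L(U)R_U(\theta)\}.
\]
The open set $\{\dC>L\}$ is nonempty, since $\dC(sv)\to\infty$ as
$s\to\infty$ when the leading form of $G$ is nonzero at $v$. So $\phi_L$
is strictly unbiased. Finally,
$\dC(U)^2\ge\dC(\theta)^2/2-|U-\theta|^2$ yields
\begin{equation}
  \label{eq:type2}
  1-\pi_L(\theta)\le2\,\E\,a_L(\dC(U))
  \le C_2\exp\{bL^2/2-b\,\dC(\theta)^2/4\}.
\end{equation}
In summary, $\phi_{L_0}$ satisfies (i) and (ii).

\section{Proof of efficiency}
\label{sec:efficiency}

When $L$ is large, the test $\phi_L$ is nearly constant close to $V$. We
will improve it near one flat point, and then let a small fraction of the
data choose the point.

Place the origin at an $\epsilon$-flat point of codimension $q$, and use
orthonormal coordinates $x=(u,v)$ with $u=Ax$. In what follows, $o(1)$
refers to $\epsilon\to0$ and is uniform over $V$ and the flat point. By
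\eqref{eq:flat} and the bound on the degree, the coefficients of $f$
converge to those of $u$. In any fixed cylinder $\{|u|\le r,\ |v|\le r\}$,
the contraction principle then shows that the zero set of $f$ is an
analytic graph over $\{|v|\le r\}$ of height $o(1)$. Within the cylinder,
$V$ lies in this graph and contains an open piece of it, so by
analyticity it equals the graph. In particular, $V$ has codimension $q$
throughout the cylinder, and $\dR(x)\le|u|+o(1)$. As $f$ also vanishes on
$\VC$, every $\zeta\in\VC$ in a fixed ball has $|A\zeta|=o(1)$. Hence
\begin{equation}
  \label{eq:distances}
  \dR(x)=|u|+o(1),\qquad \dC(x)=|u|+o(1),
\end{equation}
uniformly on any fixed ball.

\begin{lemma}
  \label{lem:local}
  There are numbers $\rho_{L,q}$, with $\rho_{L,q}^2\to c_q$ as
  $L\to\infty$, for which the following holds. Given $L\ge L_0$ and
  $r>0$, there is $\epsilon=\epsilon(d,D,\alpha,L,r)>0$ such that every
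  $\epsilon$-flat point $y$ of codimension $q$ has a continuous similar
  test $0<\phi<1$ whose power satisfies $\pi\ge\pi_L$ everywhere and
  \[
    1-\pi(\theta)\le\Prob\{\chi^2_q(\dR(\theta)^2)\le\rho_{L,q}^2\}+4\eta_L
    \qquad\text{for }|\theta-y|\le r.
  \]
\end{lemma}

\begin{proof}
  Use the coordinates above and write $\eta=\eta_L$. By
  \eqref{eq:distances}, $g_L(x)=g(u)+o(1)$ uniformly on fixed balls,
  where $g(u)=\E\,a_L(|u+A\xi|)$. The function $g$ is smooth, radial and
  nonincreasing in $|u|$. It tends to zero at infinity, and
  $2\eta<g(0)\le1-\alpha$ by the calculation in \eqref{eq:margin}. Define
  \[
    \psi^*(u)=
    \begin{cases}
      -(\alpha-2\eta), & |u|\le\rho,\\
      \max\{g(u)-2\eta,0\}, & |u|>\rho,
    \end{cases}
  \]
  where $\rho=\rho_{L,q}$ is chosen, by the intermediate value theorem,
  so that $\int\psi^*\gamma=0$. Then $\psi^*$ is supported in the ball
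  $\mathcal B=\{g\ge2\eta\}$. As $L\to\infty$ we have $\eta\to0$ and
  $g\to1-\alpha$ pointwise, so $\Prob(\chi^2_q>\rho^2)\to\alpha$.

  Let $\psi$ be a smooth radial function that lies between $0$ and
  $\psi^*$, vanishes near the origin and satisfies $\int\psi\gamma=0$. It
  can be taken arbitrarily close to $\psi^*$ in $L^1$. Put
  \[
    h_0(u)=e^{|u|^2/2}\int_{|u|}^\infty s^{1-q}
    \int_s^\infty t^{q-1}e^{-t^2/2}\psi(t)\dd t\dd s .
  \]
  The inner integral is zero for small $s$. It is nonnegative for all
  $s$, because $\psi$ changes sign only once, from negative to positive.
  Thus $h_0$ is smooth, nonnegative and supported in $\mathcal B$. The
  radial form of the Laplacian gives $\Delta(\gamma h_0)=\gamma\psi$.

  Let $\omega(v)\in[0,1]$ be smooth with compact support and equal to one
  on a large ball; if $q=d$, take $\omega=1$. Set $h(x)=h_0(u)\omega(v)$,
  $P=|f|^2$ and
  \[
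    \phi=\phi_L+T_Ph .
  \]
  By \eqref{eq:wijsman}, the power of $\phi$ equals $\alpha$ on $V$ and
  is at least $\pi_L$ everywhere. We have $T_{|u|^2}h=\omega\psi$, and
  the coefficients of $P$ converge to those of $|u|^2$. Hence
  $T_Ph=\omega\psi+o(1)$ uniformly. Off the support of $h$ we have
  $\phi=\phi_L\in(0,1)$. On that support,
  \[
    \phi=1-g-\mathcal E_L+\omega\psi+o(1),\qquad
    -(\alpha-2\eta)\le\omega\psi\le g-2\eta .
  \]
  Since $g\le1-\alpha$ and $|\mathcal E_L|\le\eta$, it follows that
  $\eta+o(1)\le\phi\le1-\eta+o(1)$ there. So $0<\phi<1$ for small
  $\epsilon$.

  Finally, $g-\psi^*\le1\{|u|\le\rho\}+2\eta$. For $|\theta|\le r$ this
  gives
  \[
    1-\pi(\theta)\le\Prob_\theta(|AZ|\le\rho)+3\eta
    +\E_\theta|\psi^*-\omega\psi|+o(1).
  \]
  Choose $\psi$ and $\omega$ so that the expectation is at most $\eta/2$.
  Then take $\epsilon$ small, and use \eqref{eq:distances} to replace
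  $|A\theta|$ by $\dR(\theta)$.
\end{proof}

We now combine these tests. If $V$ is an affine subspace, the usual
$\chi^2$-test already satisfies (i)--(iii), so assume that it is not. Let
$X_s=sZ+B_s$ for $0\le s\le1$, where $B$ is an independent Brownian bridge
in $\R^d$. Then $X$ is a Brownian motion with drift $\theta$. For $k\ge1$,
define a pilot estimate and a remainder by
\[
  Y_k=4^kX_{4^{-k}}\sim\N(\theta,4^kI_d),\qquad
  Z_k=\frac{Z-X_{4^{-k}}}{1-4^{-k}}\sim\N(\theta,\sigma_k^2I_d),
\]
where $\sigma_k^2=(1-4^{-k})^{-1}\le4/3$. The remainder $Z_k$ is
independent of $(Y_l)_{l\ge k}$. Put $r_k=k2^k$, and let $\Omega_j$ be the
event that $|Y_k-\theta|<r_k/2$ for all $k\ge j$. Then
\begin{equation}
  \label{eq:pilot}
  \Prob(\Omega_j^c)\le\sum_{k\ge j}\Prob(\chi^2_d\ge k^2/4)
  \le C_3e^{-j^2/16}.
\end{equation}

Choose $\epsilon_k>0$ so small that two things hold at every
$\epsilon_k$-flat point $y$. First, within distance $3r_k$ of $y$, the
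codimension of $V$ is constant and the errors in \eqref{eq:distances} are
at most $1/k$. Second, Lemma~\ref{lem:local} applies to $V/\sigma_k$ at
$y/\sigma_k$, with $L=L_0+k$ and $r=3r_k$. The latter is possible because
this rescaling changes $\epsilon$ in \eqref{eq:flat} by a bounded factor.

Call $k$ \emph{good} if there is an $\epsilon_k$-flat point at distance
less than $r_k$ from $Y_k$. In that case let $y_k$ be the first such point
in a fixed countable dense set of $\epsilon_k$-flat points. Almost surely
only finitely many $k$ are good. Otherwise, by \eqref{eq:pilot}, $\dR$
would be within $1/k$ of the distance to an affine subspace on the ball
of radius $r_k$ about $\theta$, for infinitely many $k$. This would force
$V$ to be affine.

Let $K$ be the largest good index, with $K=0$ if there is none. If
$K=k\ge1$, apply the test of Lemma~\ref{lem:local} at $y_k/\sigma_k$ to
$Z_k/\sigma_k$. If $K=0$, apply the test $\phi_{L_0}$ for $V/\sigma_1$ to
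$Z_1/\sigma_1$. In each case the selection is independent of the data to
which the selected test is applied. The overall power is therefore
$\pi(\theta)=\E\,\pi^*(\theta)$, where $\pi^*$ is the power function of
the selected test. Each candidate is strictly unbiased, so (i) holds.

To prove (ii), write $\delta=\dC(\theta)$ and let $j$ be the smallest
integer above $\delta/4$. If $K<j$, then \eqref{eq:type2} gives
\[
  1-\pi^*(\theta)\le C_2\exp(bL_0^2+bK^2-3b\delta^2/16)
  \le C_4e^{-b\delta^2/8}.
\]
If $K\ge j$ and $\Omega_j$ occurs, then $|\theta-y_K|\le3r_K/2$. Writing
$q$ for the codimension at $y_K$, Lemma~\ref{lem:local} gives
\begin{equation}
  \label{eq:selected}
  1-\pi^*(\theta)\le
  \Prob\{\chi^2_q(\dR(\theta)^2/\sigma_K^2)\le\rho_{L_0+K,q}^2\}
  +4\eta_{L_0+K},
\end{equation}
where the probability is evaluated with $K$ and $q$ held fixed. The right
side is at most $Ce^{-c\delta^2}$, because $\dR(\theta)\ge\delta$, the
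numbers $\rho_{L_0+k,q}$ are bounded, and $K>\delta/4$. Together with
\eqref{eq:pilot}, this proves (ii).

To prove (iii), take $j$ with $r_j\ge2t$, and suppose that $\theta$ is
within distance $t$ of an $\epsilon_j$-flat point $y$. On $\Omega_j$ the
index $j$ is good, so $K\ge j$ and \eqref{eq:selected} holds. Also
$|y-y_K|\le2r_K$, so $y$ and $y_K$ have the same codimension $q$. As
$j\to\infty$, the right side of \eqref{eq:selected} converges to
$1-\Pi_q(\dR(\theta))$, uniformly in $K\ge j$ and $\dR(\theta)\le t$.
Hence (iii) holds with $\epsilon=\epsilon_j$ for a large enough $j$.

Let $\phi(z)$ be the rejection probability of this procedure given $Z=z$.
Given $Z=z$, we have $Y_1\sim\N(z,3I_d)$, while $(Y_k-Y_1)_{k\ge1}$ is
independent of $(Y_1,Z)$. Given the pilots as well, the rejection
probability is a continuous function of $z$ with values in $(0,1)$. By
dominated convergence, $\phi$ is continuous and $0<\phi<1$.

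\section{Removal of randomization}
\label{sec:nonrandomized}

Properties (i)--(iii) survive any increase in power that leaves the power
on $V$ unchanged. The next lemma therefore completes the proof of
Theorem~\ref{thm:main}. Its proof adds rapid oscillations, as in the
convex integration argument of \citet{dls}.

\begin{lemma}
  \label{lem:region}
  If $\phi$ is continuous and $0<\phi<1$, there is a measurable set $S$
  such that $\Prob_\theta(Z\in S)\ge\E_\theta\phi(Z)$ for all $\theta$,
  with equality on $V$.
\end{lemma}

\begin{proof}
  Let $G$ have degree $2m$ and leading form $G^*$, and fix $v$ with
  $G^*(v)>0$. For smooth $a\ge0$ with compact support, put
  \[
    h(z)=\frac{a(z)\{1+\cos(\lambda v\cdot z)\}}{\lambda^{2m}G^*(v)}\ge0 .
  \]
  Then $T_Gh$ vanishes off the support of $a$, and
  $T_Gh=(-1)^ma\cos(\lambda v\cdot z)+O(1/\lambda)$ uniformly as
  $\lambda\to\infty$. In $L^2(\gamma)$, it follows that $T_Gh$ converges
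  weakly to zero and $\|T_Gh\|^2\to\|a\|^2/2$.

  Start from $\phi^{(1)}=\phi$. Given a continuous $\phi^{(j)}$ with
  values in $(0,1)$, choose $a\le\phi^{(j)}(1-\phi^{(j)})$ with at least
  half the norm of the right side. Put $u_j=T_Gh$ and
  $\phi^{(j+1)}=\phi^{(j)}+u_j$. For large $\lambda$ we have
  $0<\phi^{(j+1)}<1$ and
  \[
    \|u_j\|\ge\tfrac14\|\phi^{(j)}(1-\phi^{(j)})\|,\qquad
    |\langle u_j,\phi^{(l)}\rangle|\le2^{-j}\quad\text{for }l\le j.
  \]
  Hence $\|\phi^{(j+1)}\|^2\ge\|\phi^{(j)}\|^2+\|u_j\|^2-2^{1-j}$, which
  implies $\sum_j\|u_j\|^2<\infty$. For $k>l$,
  \[
    \|\phi^{(k)}-\phi^{(l)}\|^2
    =\sum_{j=l}^{k-1}\bigl\{\|u_j\|^2+2\langle u_j,\phi^{(j)}-\phi^{(l)}\rangle\bigr\}
    \le\sum_{j\ge l}\bigl(\|u_j\|^2+2^{2-j}\bigr).
  \]
  So $\phi^{(j)}$ converges in $L^2(\gamma)$. Since $\|u_j\|\to0$, the
  limit takes only the values $0$ and $1$, almost everywhere. By
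  \eqref{eq:wijsman}, each step adds $G(\theta)\E_\theta h\ge0$ to the
  power, and this is zero on $V$. The powers converge because normal
  likelihood ratios lie in $L^2(\gamma)$.
\end{proof}

\section{Illustration}
\label{sec:illustration}

\emph{Proportionality and rank.} Let $Z$ be a $p\times m$ matrix with mean
$M$ and independent normal entries of unit variance. Let $V$ be the set
of matrices of rank at most $r<\min\{p,m\}$, where $r\ge1$, and put
$q=(p-r)(m-r)$. Then $\VC$ consists of the complex matrices of rank at
most $r$. Writing $s_j(M)$ for the singular values, the Eckart--Young
theorem gives
\[
  \dC(M)^2=\dR(M)^2=\sum_{j>r}s_j(M)^2 .
\]
So the complex solutions cause no loss here. A matrix of rank $r$ is
$O(1/s_r)$-flat as $s_r\to\infty$: in its singular bases, take for $f$ the
$(r+1)$-minors that contain the leading $r\times r$ block, divided by
$s_1\cdots s_r$. By (ii) and (iii), the test of Theorem~\ref{thm:main}
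satisfies
\[
  \liminf_{s_r(M)\to\infty}\{\pi(M)-\Pi_q(\dR(M))\}\ge0 .
\]

The power of the $\chi^2$-test never exceeds $\Pi_q(\dR(M))$. This follows
from a standard conditioning argument. Let $V_1$ hold the first $r$ right
singular vectors of $M$ and $V_2$ the others, and let $H$ project onto the
orthogonal complement of the columns of $ZV_1$. The test statistic is at
most the squared Frobenius norm of $HZV_2$. Given $ZV_1$, this is a
$\chi^2_q$ variable with noncentrality at most $\dR(M)^2$. Thus, for mean
proportionality ($r=1$) and any $\eta>0$, our strictly unbiased test has
at least the power of the $\chi^2$-test, less $\eta$, outside a bounded
set of means.

\emph{Growing dimension.} The constants in Theorem~\ref{thm:main} depend
on $p$, but unbiasedness is compatible with the optimal rate in $p$. Take
$m=2$ and $r=1$, and split $Z$ into independent copies $Z\pm\xi$. Let $U$
be a $p\times2$ orthonormal basis for the columns of $Z+\xi$, and apply
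the test $\phi_{L_0}$ for $2\times2$ matrices to $U^T(Z-\xi)/\sqrt2$. This
test is strictly unbiased, because $U^TM$ has the same rank as $M$ almost
surely. Lemma~\ref{lem:region} again makes it nonrandomized. In the
singular bases of $M$, let $Y_a$ be the first two rows of $Z+\xi$ and
$Y_b$ the remaining rows. With operator norms,
\[
  s_2(U^TM)\ge\frac{s_2(M)}{\|(Z+\xi)Y_a^{-1}\|}
  \ge\frac{s_2(M)}{1+\|Y_b\|\,\|Y_a^{-1}\|}.
\]
Here $\|Y_b\|=O_P(\sqrt p)$, and $\|Y_a^{-1}\|\le2/s_2(M)$ with probability
tending to one as $s_2(M)\to\infty$. So the power tends to one whenever
$s_2(M)^2/\sqrt p\to\infty$. No test, biased or not, has a better uniform
rate: for fixed large $\mu_1$, the problem contains that of testing
whether a normal mean in $p-1$ dimensions is zero \citep{baraud}.

\emph{Unequal covariances.} Suppose that $X\sim\N(\mu_1,\Sigma_1)$ and
$Y\sim\N(\mu_2,\Sigma_2)$ are independent. Then
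\[
  \dC^2=\inf_{\beta\in\C}\,
  (\mu_2-\bar\beta\mu_1)^T(\Sigma_2+|\beta|^2\Sigma_1)^{-1}(\mu_2-\beta\mu_1).
\]
For fixed $|\beta|$ this expression is affine in
$\operatorname{Re}\beta$, so the infimum is unchanged if $\beta$ is
restricted to be real. Hence $\dC=\dR$. The type II error of our test is
at most $Ce^{-c\,\dR^2}$, with constants that do not depend on $\Sigma_1$
and $\Sigma_2$.

\emph{Correlated estimates.} Independence cannot be dropped. Take $p=2$
and
\[
  (X\ Y)=M+\tau W+\xi J,\qquad
  J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
where the scalar $\xi$ and the entries of $W$ are independent standard
normal variables. Consider the alternative $M=\lambda I_2$. The complex
matrix $\lambda(I_2+iJ)$ is singular, so
$\dC^2\le2\lambda^2/(2+\tau^2)<\lambda^2$. A real singular matrix has the
form $aI_2+tJ+S$, where $S$ is symmetric with zero trace and squared
Frobenius norm $2(a^2+t^2)$. The part of its difference from $M$ that is
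orthogonal to $J$ has squared norm at least
$2(a-\lambda)^2+2a^2\ge\lambda^2$. So $\dR\ge\lambda/\tau$. Now let
$\lambda=\sqrt\tau\to0$. The valid test that rejects when the squared
Mahalanobis distance from the data to $V$ exceeds $c_4$ has power tending
to one. By Theorem~\ref{thm:main}(a), the power of \emph{every} similar
test tends to $\alpha$. \citet{msr} found a loss of power for particular
instrumental variables tests under certain covariance structures. Here
the loss is a consequence of similarity itself.

\emph{A cusp.} The complex solutions can also change the rate in the
sample size. Let $V=\{\theta_2^2=\theta_1^3\}$ and $\theta=(-t,0)$ with
$0<t<1$. Then $\dR=t$, whereas $(t/2)^{3/2}\le\dC\le t^{3/2}$. With $n$
observations, ordinary tests detect this alternative as soon as
$n^{1/2}t\to\infty$. Unbiased tests can detect it if and only if
$n^{1/3}t\to\infty$.

\begin{thebibliography}{99}

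\bibitem[Andrews(2012)]{andrews}
Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment
inequalities exist, but have poor power. Cowles Foundation Discussion
Paper 1815R.

\bibitem[Baraud(2002)]{baraud}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal
detection. \emph{Bernoulli} \textbf{8}, 577--606.

\bibitem[Bochnak et al.(1998)]{bcr}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic
Geometry}. Springer.

\bibitem[De Lellis and Sz\'ekelyhidi(2009)]{dls}
De Lellis, C. and Sz\'ekelyhidi, L. (2009). The Euler equations as a
differential inclusion. \emph{Ann. of Math.} \textbf{170}, 1417--1436.

\bibitem[Drton(2009)]{drton}
Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann.
Statist.} \textbf{37}, 979--1012.

\bibitem[Gelfand et al.(1994)]{gkz}
Gelfand, I. M., Kapranov, M. M. and Zelevinsky, A. V. (1994).
\emph{Discriminants, Resultants, and Multidimensional Determinants}.
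Birkh\"auser.

\bibitem[Guggenberger et al.(2012)]{gkmc}
Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On
the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier
tests in linear instrumental variables regression. \emph{Econometrica}
\textbf{80}, 2649--2666.

\bibitem[Guggenberger et al.(2019)]{gkm}
Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more
powerful subvector Anderson Rubin test in linear instrumental variables
regression. \emph{Quant. Econ.} \textbf{10}, 487--526.

\bibitem[Hoekstra and Windmeijer(2026)]{hw}
Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional
critical values for a more powerful subvector Anderson--Rubin test.
arXiv:2601.17843.

\bibitem[Ji et al.(1992)]{jks}
Ji, S., Koll\'ar, J. and Shiffman, B. (1992). A global \L ojasiewicz
inequality for algebraic varieties. \emph{Trans. Amer. Math. Soc.}
\textbf{329}, 813--818.

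\bibitem[Katiyar and Zhao(2021)]{kz}
Katiyar, E. and Zhao, Q. (2021). On testing mean proportionality of
multivariate normal variables. arXiv:2103.05574.

\bibitem[Lehmann(1952)]{lehmann}
Lehmann, E. L. (1952). Testing multiparameter hypotheses. \emph{Ann. Math.
Statist.} \textbf{23}, 541--552.

\bibitem[Leiner et al.(2025)]{leiner}
Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission:
splitting a single data point. \emph{J. Amer. Statist. Assoc.}
\textbf{120}, 135--146.

\bibitem[Linnik(1968)]{linnik}
Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance
Parameters}. American Mathematical Society.

\bibitem[McCormack(2025)]{mccormack}
McCormack, A. (2025). The unbiasedness threshold. Preprint.

\bibitem[Miles and Chambaz(2021)]{mc}
Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null
hypothesis arising in mediation analysis. arXiv:2107.07575.

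\bibitem[Moreira et al.(2017)]{msr}
Moreira, M. J., Sharifvaghefi, M. and Ridder, G. (2017). Optimal invariant
tests in an instrumental variables regression with heteroskedastic and
autocorrelated errors. arXiv:1705.00231.

\bibitem[Perlman and Wu(1999)]{pw}
Perlman, M. D. and Wu, L. (1999). The emperor's new tests. \emph{Statist.
Sci.} \textbf{14}, 355--369.

\bibitem[Plagnol et al.(2009)]{plagnol}
Plagnol, V., Smyth, D. J., Todd, J. A. and Clayton, D. G. (2009).
Statistical independence of the colocalized association signals for type
1 diabetes and RPS26 gene expression on chromosome 12q13.
\emph{Biostatistics} \textbf{10}, 327--334.

\bibitem[Schott(1984)]{schott}
Schott, J. R. (1984). Optimal bounds for the distributions of some test
criteria for tests of dimensionality. \emph{Biometrika} \textbf{71},
561--567.

\bibitem[Stefanski(1989)]{stefanski}
Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a
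normal mean with application to measurement error models. \emph{Comm.
Statist. Theory Methods} \textbf{18}, 4335--4358.

\bibitem[van Garderen and van Giersbergen(2020)]{vgvg}
van Garderen, K. J. and van Giersbergen, N. (2020). A nearly similar
powerful test for mediation. arXiv:2012.11342.

\bibitem[Wallace(2013)]{wallace}
Wallace, C. (2013). Statistical testing of shared genetic control for
potentially related traits. \emph{Genet. Epidemiol.} \textbf{37},
802--813.

\bibitem[Wijsman(1958)]{wijsman}
Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests.
\emph{Ann. Math. Statist.} \textbf{29}, 1028--1045.

\end{thebibliography}

\end{document}
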